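# Multiply Accelerated Methods: The Exact Complexity of Block Linear Systems and Generalized Eigenvectors

Claude

*Autonomous unpublished manuscript*

### Abstract

We study linear systems and generalized eigenvector problems built from several matrices. The matrices need not commute, have different multiplication costs, and are tied together by an arbitrary convex promise such as $-B\preceq A\preceq B$. We determine the matrix-vector complexity of all such problems in high dimension.

For linear systems, the minimax error at every time horizon is *exactly* the value of one convex program. Its primal solution is hard for all randomized algorithms, and its dual solution is an algorithm. The optimal convergence rate equals a distance to ill-posedness. Whatever product counts any algorithm achieves, our method `MultiLS` achieves up to polylogarithmic factors, for all matrices simultaneously.

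For generalized eigenvectors we obtain the gap-free complexity with its leading constant. In the doubly accelerated setting of Allen-Zhu and Li, this constant has a closed form.

## 1 Introduction

Many iterative methods see their input only through products with a few large matrices $A_1,\dots,A_m$. Generalized eigenvectors (GenEV), canonical correlation analysis (CCA), preconditioned equations and saddle-point systems are all computed this way.

The common task is to solve a *block linear system*
$$L(A)x=b,\qquad L(A)=L^{(0)}\otimes I+\sum_{j=1}^m L^{(j)}\otimes A_j .$$
The $s\times s$ matrices $L^{(j)}$ are known and describe the block pattern. The $d\times d$ matrices $A_j$ are unknown, but are promised to satisfy given linear matrix inequalities. A product with $A_j$ takes time $w_j$.

For a single positive definite matrix, Chebyshev polynomials give the exactly optimal method [18]. For two matrices, Allen-Zhu and Li [1] showed that acceleration can be applied twice. They consider $-B\preceq A\preceq B$, where $B$ has condition number $\kappa$. By nesting two accelerated solvers for the system $\lambda B-A$, they find an $\varepsilon$-approximate top generalized eigenvector with $\widetilde O(1/\sqrt\varepsilon)$ products with $A$ and $\widetilde O(\sqrt{\kappa/\varepsilon})$ products with $B$.

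That scheme was designed for one problem. We ask for the general law behind it.

### Challenge 1: Exact Optimality

With two noncommuting matrices there are exponentially many words of length $T$. A best polynomial of degree $T$ could therefore be too expensive to apply, or even to write down. Is there an efficient and exactly optimal replacement for Chebyshev iteration?

### Challenge 2: The Right Condition Number

Known rates are products, sums and square roots of problem-specific parameters. Is there one quantity that gives the optimal rate for every block pattern and every promise?

### Challenge 3: Separate Costs

Double acceleration uses $A$ far less often than $B$. When the promise couples the matrices, a cheap matrix can partly substitute for an expensive one. Which tuples of product counts are achievable?

### 1.1 Our Main Results

We answer the three questions for every block pattern and every convex promise. Time is measured with latencies: a product with $A_j$ returns after $w_j$ steps, and products may overlap.

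- **Exact minimax error (Theorem 3.1).** The best relative error at time $T$ is the value of an explicit program whose size is independent of $d$. For linear matrix inequalities it is a semidefinite program. `ExactLS` attains it with $s$ products per matrix per step. No randomized algorithm with $o(d)$ products does better.
- **Rate equals distance to ill-posedness (Theorem 4.1).** Consider periodic curves inside the promise along which $A_j$ has frequencies at most $w_j$. The optimal rate $\gamma^\star$ is the least imaginary time at which such a curve makes $L$ singular.
- **Multiple acceleration (Theorems 4.3 and 4.4).** `MultiLS` uses $\widetilde O(1/(\gamma w_j))$ products with $A_j$, for $\gamma<\gamma^\star$ with $\gamma\max_jw_j\le1$. As $w$ varies, this covers every achievable tuple of counts.
- **Generalized eigenvectors (Theorem 5.1).** The gap-free problem takes time $(1+o(1))\frac{\log d}{2\gamma^{\rm ev}}$, for a similar distance $\gamma^{\rm ev}$. `ChainEV` has optimal product counts up to constant factors.

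| Problem | Paper | Result | matching lower bound? | sharp constant? |
|---|---|---|---|---|
| GenEV | GenELin [12] | $\widetilde O\big(\frac{w_A+\sqrt\kappa\,w_B}{\mathsf{gap}}\big)$ | no | no |
| GenEV | LazyEV [1] | $\widetilde O\big(\frac{w_A+\sqrt\kappa\,w_B}{\sqrt\varepsilon}\big)$ | no | no |
| GenEV | **Theorem 5.2** | $(1+o(1))\frac{w_A+(\sqrt\kappa-1)w_B}{\sqrt{8\varepsilon}}\log d$ | yes | yes |
| one matrix | [18] | minimax error | yes | yes |
| bilinear saddle points | [15] | separate counts | span methods | no |
| any system, any convex promise | **Theorem 3.1** | minimax error | yes | yes |
| any system, any convex promise | **Theorems 4.3, 4.4** | separate counts | up to logarithms | no |

Table 1: Comparison with earlier work. In the third row the top eigenvalue is $1$, $w_A\ge w_B$, and $d\to\infty$ before $\varepsilon\to0$.

### 1.2 Scope of the Results

Our lower bounds also hold for sequential algorithms that pay $w_j$ per product. Attaining the sharp constants uses overlapping products. The bounds on product counts do not need overlap.

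We count only products. The scalar coefficients of our methods are computed once per problem class. The hidden factors depend on $m$ and $s$, so we do not address stochastic methods for long sums. Nonconvex promises, such as a spectrum contained in two intervals, are not covered.

### 1.3 Other Related Works

Semidefinite programs for the worst case of a *given* method originate with Drori and Teboulle [11], and were extended to linear operators in [4]. The idea of reading a method off a dual certificate appears in Drori and Taylor [9]. Exactly matching bounds are known for individual classes, notably smooth strongly convex minimization [10, 22]. Frequency-domain synthesis of gradient methods is studied in [19]. Theorem 3.1 is also analogous to the semidefinite characterization of quantum query complexity [3].

Separate oracle counts are the subject of sliding methods [17]. The closest result is by Kovalev and Borodich [15], who allow nonquadratic terms and bound each operator separately. We treat linear problems, with arbitrary block patterns and promises that couple the operators.

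Randomized lower bounds for a single matrix appear in [8, 20], and the random-start analysis of Lanczos is in [16]. Our Lemma A.1 is a multi-matrix variant of the random-rotation reduction of Chewi et al. [6].

Duality for matrix convex sets is standard [13], and certificates of invertibility of the form $\operatorname{Re}(PL)\succeq0$ appear in [14]. Inscribed ellipses are known to govern polynomial growth outside convex bodies in $\mathbb R^m$ [5]. The view of conditioning as distance to ill-posedness follows Demmel [7]. Recursive Chebyshev preconditioning is classical [2, 21]; we show that it is optimal for every positive definite problem in our model.

## 2 Preliminaries

We work over $\mathbb C$ and write $\operatorname{Re}M=(M+M^*)/2$. An input is a tuple $A=(A_1,\dots,A_m)$ of Hermitian $d\times d$ matrices, and $A_0=I$. A non-Hermitian block can be written as $A_1+iA_2$.

A *pencil* of size $n$ is an expression $M(A)=\sum_{j=0}^mM^{(j)}\otimes A_j$ with $M^{(j)}\in\mathbb C^{n\times n}$. It *omits* $A_j$ if $M^{(j)}=0$. The pencil $M^*$ has the adjoint coefficients. For $x\in\mathbb C^n\otimes\mathbb C^d$, let $[x]$ be the $d\times n$ matrix whose columns are the blocks of $x$.

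**Definition 2.1** (class). A *class* $\mathcal D$ contains a nonempty compact set of inputs in each dimension. It is closed under direct sums and under compressions $A\mapsto(V^*A_jV)_j$, where $V^*V=I$.

Every nonempty bounded set $\{A:\Lambda(A)\succeq0\}$, with $\Lambda$ a Hermitian pencil, is a class. Fix a pencil $L$ of size $s$ that is invertible on $\mathcal D$, and let
$$\Gamma=\sup_{\mathcal D}\|L(A)\|\cdot\sup_{\mathcal D}\|L(A)^{-1}\| .$$
This is finite: to bound $\|L(A)x\|$ from below, compress to the column span of $[x]$ and use compactness. The *relative error* of $y$ is $\|y-x^\star\|/\|x^\star\|$, where $x^\star=L(A)^{-1}b$.

**Definition 2.2** (time). Fix integers $w_1\ge\dots\ge w_m\ge1$, and put $w_0=0$. At each time $t=0,1,\dots$ an algorithm may submit vectors $v\in\mathbb C^d$ to any oracle $j$. It receives $A_jv$ at time $t+w_j$. It may be adaptive and randomized, and all other computation is free.

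The *weight* of a word $A_{j_1}\cdots A_{j_r}$ is $w_{j_1}+\dots+w_{j_r}$.

**Definition 2.3** (curve). A *curve* in $\mathcal D$ is a tuple of matrix Laurent polynomials $Z_j(\zeta)=\sum_{|\tau|\le w_j}Z_{j,\tau}\zeta^\tau$ with $Z(\zeta)\in\mathcal D$ whenever $|\zeta|=1$. It is *even* if $Z(\zeta)=Z(1/\zeta)$.

Every curve satisfies $Z_j(\zeta)^*=Z_j(1/\bar\zeta)$. In particular, even curves are Hermitian at real $\zeta$.

The *moments* of $(A,x)$ are $X_j=[x]^*A_j[x]$ for $0\le j\le m$. They satisfy
$$\langle M,X\rangle:=\sum_j\operatorname{tr}\big(X_jM^{(j)\top}\big)=x^*M(A)x .$$
Let $\mathcal C_n$ be the set of all moments with $A\in\mathcal D$ and $x\in\mathbb C^n\otimes\mathbb C^d$.

**Lemma 2.4.** *$\mathcal C_n$ is a closed convex cone with compact base $\{\operatorname{tr}X_0=1\}$. Its dual consists of the Hermitian pencils that are positive semidefinite on $\mathcal D$. If $\mathcal D=\{\Lambda(A)\succeq0\}$, then*
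$$\mathcal C_n=\Big\{X:\ X_0\succeq0,\ \sum_j\Lambda^{(j)}\otimes X_j\succeq0\Big\}.$$

*Proof.* Moments add under direct sums. Compression lets us assume $d\le n$, which gives compactness. The description of the dual holds by definition.

In the last claim, $\subseteq$ is immediate. Conversely, if $X_0\succ0$, take $[x]=X_0^{1/2}$ and $A_j=X_0^{-1/2}X_jX_0^{-1/2}$. In general, add a small multiple of a moment tuple with $X_0=I$ and use closedness. ∎

## 3 ExactLS: Our Exactly Optimal Algorithm

Fix $T\ge0$. Split $X\in\mathcal C_{s(T+2)}$ into $s\times s$ blocks $X_j^{tu}$ with $0\le t,u\le T+1$, and define
$$\varepsilon_T^2=\max\ \operatorname{tr}X_0^{T+1,T+1}\quad\text{such that}\quad
\begin{cases}
X\in\mathcal C_{s(T+2)},\ \operatorname{tr}X_0=1,\\
X_j^{tu}=0 & \text{if } t-u>w_j,\ 0\le j\le m,\\
\sum_{j,u}X_j^{tu}L^{(j)\top}=0&\text{if } t\ge1 .
\end{cases}\tag{3.1}$$

An *$\varepsilon$-certificate* consists of $s\times s$ matrices $P_t$ and pencils $K_{tu}$ for $u<t$. For $j\ge1$, the pencil $K_{tu}$ must omit $A_j$ when $t-u\le w_j$. In addition, for all $A\in\mathcal D$ and all $(x_0,\dots,x_{T+1})\ne0$, with $\bar x=\sum_tx_t$, we require
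$$\|x_{T+1}\|^2<\varepsilon^2\|\bar x\|^2+\operatorname{Re}\sum_{t=1}^{T+1}x_t^*\Big(P_tL(A)\bar x+\sum_{u<t}K_{tu}(A)x_u\Big).\tag{3.2}$$
Finding a certificate is the dual of (3.1).

---

**Algorithm 1** `ExactLS`

**Input:** oracles for $A$, a vector $b$, and an $\varepsilon$-certificate.

1. For $t=0,\dots,T$, set $x_t\leftarrow-K_{t+1,t}^{-1}\big(P_{t+1}b+\sum_{u<t}K_{t+1,u}(A)x_u\big)$ and submit the $s$ blocks of $x_t$ to every oracle.
2. Return $x_0+\dots+x_T$.

---

**Theorem 3.1** (exact minimax error).

*(a) For every $\varepsilon>\varepsilon_T$ an $\varepsilon$-certificate exists. With it, `ExactLS` is well defined, stops at time $T$, and has relative error at most $\varepsilon$ for all $A\in\mathcal D$ and all $b$.*

*(b) Along a sequence $d\to\infty$ there are distributions of instances with the following property. Every randomized algorithm that makes $o(d)$ products and stops at time $T$ has relative error at least $\varepsilon_T-o(1)$ with probability $1-o(1)$.*

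Thus $s$ vectors per step are as powerful as all the exponentially many words of weight at most $T$.

## 4 MultiLS: Optimal Rates and Product Counts

Define the *distance to ill-posedness*
$$\gamma^\star=\inf\big\{\gamma>0:\ L(Z(e^{-\gamma}))\text{ is singular for some curve }Z\text{ in }\mathcal D\big\}.$$
A singular curve stays singular when compressed to the column span of a null vector. So curves of size at most $s$ suffice. These form a compact set, and hence $\gamma^\star\in(0,\infty]$.

**Theorem 4.1** (optimal rate). *We have $\varepsilon_T\ge e^{-\gamma^\star(T+w_1)}$. For every $\gamma<\gamma^\star$, a stationary recurrence of fixed order has relative error $O(e^{-\gamma T})$ at time $T$, uniformly on $\mathcal D$. Consequently $\lim_T\varepsilon_T^{1/T}=e^{-\gamma^\star}$.*

The recurrence comes from the following lemma.

**Lemma 4.2** (transfer function). *Let $0<\rho<1$ and $\eta>0$. Let $G$ be a pencil of size $s$ with $\operatorname{Re}G(Z(\rho))\succeq\eta I$ for every curve $Z$. Then there is a rational pencil-valued function $F(\zeta)=\sum_{\tau\ge0}F_\tau\zeta^\tau$, with bounded coefficients, such that:*

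1. *$F_\tau$ omits $A_j$ for $\tau<w_j$;*
2. *$F(\rho)=(1-\rho^2)G$;*
3. *on $\mathcal D$, $\operatorname{Re}F(\zeta)\succeq\alpha I$ for $|\zeta|<1$, where $\alpha=\eta(1-\rho)^2/2$;*
4. *on $\mathcal D$, $\|F_\tau(A)\|\le10\|G(A)\|$.*

The recurrence uses every matrix at every step. The next theorem removes the unnecessary products. Its hidden constants depend only on $m$ and $s$.

**Theorem 4.3** (multiple acceleration). *Let $0<\gamma<\gamma^\star$, $\gamma w_1\le1$ and $\varepsilon\le1/2$.*

*(a) The deterministic method `MultiLS` (Appendix C.2) reaches relative error $\varepsilon$. For every $j$, its number of products with $A_j$ is*
$$O\Big(\frac1{\gamma w_j}\log^{j+1}\frac{\Gamma}{\gamma\varepsilon}\Big).$$

*(b) If $L$ is Hermitian and positive definite on $\mathcal D$, then nested Chebyshev iteration over a suitable chain of preconditioners needs only $O\big(\frac1{\gamma w_j}\log\frac\Gamma\varepsilon\big)$ products with $A_j$.*

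**Theorem 4.4** (optimality of the counts). *Let $1\le q_1\le\dots\le q_m$ be integers and let $\varepsilon_0\le1/e$. Suppose a randomized algorithm reaches relative error $\varepsilon_0$ with probability $2/3$ on every instance, using at most $q_j\log(1/\varepsilon_0)$ products with $A_j$. Then Theorem 4.3 applies with some $w$ and $\gamma$ for which $1/(\gamma w_j)\le4mq_j$ for all $j$.*

*Proof.* Put $w_j=\lceil q_m/q_j\rceil$. Run sequentially, the algorithm stops by a time $T\le2mq_m\log(1/\varepsilon_0)$. Theorems 3.1(b) and 4.1 give $\varepsilon_0\ge e^{-\gamma^\star(T+w_1)}$. Since $w_1\le q_m$, it follows that $\gamma^\star\ge1/(3mq_m)$. Take $\gamma=1/(4mq_m)$. ∎

## 5 ChainEV: Our Algorithm for Generalized Eigenvectors

Let $\Omega\subset\mathbb R^m$ be compact and convex. Let $\mathcal D(\Omega)$ be the class of inputs with $(v^*A_jv)_j\in\Omega$ for all unit vectors $v$. Let $\mathsf A,\mathsf B$ be real affine functions, viewed as pencils of size one, with $\mathsf B>0$ on $\Omega$. For $\mu<\lambda$ put
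$$\Omega_0=\Omega\cap\{\mathsf A\le\mu\mathsf B\},\qquad\Omega_1=\Omega\cap\{\mathsf A\ge\lambda\mathsf B\}.$$
To exclude degenerate cases, assume that $\Omega_1\ne\emptyset$ and that $\mathsf A<\mu\mathsf B$ at some $z^\circ\in\Omega$.

The *gap-free GenEV problem* is as follows. The input lies in $\mathcal D(\Omega)$, and its top generalized eigenvalue with respect to $(\mathsf A,\mathsf B)$ is at least $\lambda$. The goal is to find $v$ with $v^*\mathsf Av>\mu\,v^*\mathsf Bv$. Define
$$\gamma^{\rm ev}=\inf\{\gamma>0:\ z(e^{-\gamma})\in\Omega_1\text{ for some scalar curve }z\text{ in }\Omega_0\}.$$

**Theorem 5.1** (gap-free GenEV).

*(a) If $\gamma<\gamma^{\rm ev}$, then time $\frac{\log d}{2\gamma}$ suffices with probability $1-o(1)$ as $d\to\infty$, using one product per matrix per step.*

*(b) If $\gamma>\gamma^{\rm ev}$, there is a distribution of inputs on which every algorithm with $d^{o(1)}$ products and time at most $\frac{\log d}{2\gamma}$ succeeds with probability $o(1)$.*

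*(c) If $\gamma<\gamma^{\rm ev}$ and $\gamma w_1\le1$, then `ChainEV` (Appendix D.3) succeeds with probability $1-\delta$ using $O_m\big(\frac1{\gamma w_j}\log\frac{2d}{\gamma\delta}\big)$ products with $A_j$.*

*(d) If the $k$-th generalized eigenvalue is at least $\lambda$, then $k$ successful runs of (a) or (c) give a $k$-dimensional subspace on which all Rayleigh quotients exceed $\mu$.*

Part (c) is optimal in the sense of Theorem 4.4. Suppose some algorithm uses $q_j\log d$ products with $A_j$. With $w_j=\lceil q_m/q_j\rceil$, part (b) gives $\gamma^{\rm ev}\ge1/(4mq_m)$. So `ChainEV` uses $O_m(q_j\log d)$ products for large $d$.

We now solve the setting of [1], to which CCA reduces [1, Lemma 2.3]. The class is $-B\preceq A\preceq B$ and $\kappa^{-1}I\preceq B\preceq I$, with $\kappa>1$ and $w_A\ge w_B$. Let $-1<\mu<\lambda\le1$, and put
$$\kappa_0=\frac{1+\lambda}{\lambda-\mu},\qquad \chi(x)=\frac{\sqrt x-1}{\sqrt x+1}.$$

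**Theorem 5.2** (the exact law of double acceleration).

*(a) For the system $\lambda B-A$ under the additional promise $A\preceq\mu B$, the optimal factor $\rho=e^{-\gamma^\star}$ is the unique root in $(\chi(\kappa)^{1/w_B},1)$ of*
$$\rho^{\,w_A-w_B}\cdot\frac{\rho^{\,w_B}-\chi(\kappa)}{1-\chi(\kappa)\rho^{\,w_B}}=\chi(\kappa_0).$$

*(b) For gap-free GenEV, as $\mu\uparrow\lambda$,*
$$\frac1{2\gamma^{\rm ev}}=(1+o(1))\,\frac{\sqrt{\kappa_0}}4\,\big(w_A+(\sqrt\kappa-1)w_B\big).$$

## 6 Ideas Behind the Theorems

**One inequality with two readings.** In the lower bound, the $x_t$ are orthogonal pieces of $x^\star$, and $A_j$ can move information across at most $w_j$ pieces. In the upper bound, the $x_t$ are the increments of an algorithm. Inequality (3.2) holds for arbitrary vectors, so it applies to both. `ExactLS` chooses each increment to make the next bracket vanish.

**From curves to algorithms.** If no curve makes $L$ singular at $\rho$, convexity gives a fixed matrix $P$ such that $PL$ has positive real part there. Lemma 4.2 converts this into a stable recurrence in which $A_j$ enters with delay $w_j$.

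**From delays to few products.** Because of the delay, $F(\zeta)$ barely depends on $A_1$ on a slightly smaller disc. Expanding $F^{-1}$ around a point of that disc gives subproblems that do not involve $A_1$. We then recurse.

# Appendix

## A Proof for Section 3: Exact Minimax Error

### A.1 Proof of Theorem 3.1(a)

Map each $X$ in the base of $\mathcal C_{s(T+2)}$ to the pair consisting of its homogeneous constraint values and its objective value. The image is compact and convex, and it misses the ray $\{0\}\times[\varepsilon^2,\infty)$. Separate the two sets strictly.

The program is feasible, since one may take only $x_0$ nonzero. So the separating functional has a positive coefficient on the objective. After rescaling and homogenizing,
$$\|x_{T+1}\|^2<\varepsilon^2\sum_t\|x_t\|^2+(\text{a real linear functional of the constraint values}).$$
Such functionals are exactly the sums on the right of (3.2). The difference between $\sum_t\|x_t\|^2$ and $\|\bar x\|^2$ is absorbed into the constant coefficients of the $K_{tu}$. This gives a certificate.

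The pencil $K_{t,t-1}$ is constant because $w_j\ge1$ for $j\ge1$. In (3.2), take $x_t=v=-x_{t-1}$ and all other vectors zero. This gives $\operatorname{Re}v^*K_{t,t-1}v<0$, so $K_{t,t-1}$ is invertible.

Computing $x_t$ requires $A_jx_u$ only when $u+w_j\le t$. Hence $x_t$ is available at time $t$.

Finally, let $y$ be the output and put $x_{T+1}=x^\star-y$. Then $L(A)\bar x=b$, and every bracket in (3.2) vanishes. Therefore $\|y-x^\star\|\le\varepsilon\|x^\star\|$. ∎

### A.2 Proof of Theorem 3.1(b)

**Lemma A.1.** *Fix $A$ and vectors $b_1,\dots,b_r$, and let $U$ be a Haar unitary. An algorithm receives the $Ub_a$ and oracles for the $UA_jU^*$. It stops at time $T$ and produces at most $Q$ vectors, counting both queries and outputs.*

*Then one can construct independent standard Gaussian vectors $g_1,\dots,g_Q$ such that every output $y$ satisfies $U^*y\in\mathcal K_T$. Here $\mathcal K_t$ is the span of all words of weight at most $t$ applied to the $b_a$ and the $g_i$.*

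*Proof.* Fix the coins of the algorithm and reveal $U$ gradually. We maintain a subspace $S$ on which $U$ has been revealed, starting from the span of the $b_a$. Given the history, $U$ is uniform among the unitaries with this restriction.

Suppose the algorithm produces $v\notin US$. Take the component of $v$ orthogonal to $US$ and normalize it. Its preimage is uniform on the unit sphere of $S^\perp$. Generate this preimage by projecting the next $g_i$ onto $S^\perp$ and normalizing, and then add $g_i$ to $S$. Now $U^*v\in S$.

When the answer to a query $(j,v)$ is due, add $A_jU^*v$ to $S$ and reveal $U$ on it. Since $A_j\mathcal K_t\subseteq\mathcal K_{t+w_j}$, induction gives $S\subseteq\mathcal K_t$ at time $t$. ∎

Let the optimum of (3.1) be the moments of $(A;x_0,\dots,x_{T+1})$, and let $E_t$ be the column span of $[x_t]$. The constraints with $j=0$ make the $E_t$ mutually orthogonal. Compress $A$ to $E=\bigoplus_tE_t$, and put $b=L(A)\bar x$.

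The remaining constraints say that $A_jE_u\subseteq\bigoplus_{t\le u+w_j}E_t$ and that the blocks of $b$ lie in $E_0$. Also $\|\bar x\|=1$ and $\|x_{T+1}\|=\varepsilon_T$.

The hard distribution is a Haar rotation of $(A\otimes I_n,\ b\otimes e_1)$ on $E\otimes\mathbb C^n$, with $n\to\infty$. Before rotation, its solution is $\bar x\otimes e_1$. Apply Lemma A.1, and let $\mathcal G\subseteq\mathbb C^n$ be the smallest subspace with all $g_i\in E\otimes\mathcal G$. Then
$$\mathcal K_T\subseteq(E_0\oplus\dots\oplus E_T)\otimes e_1+E\otimes\mathcal G .$$
The projection onto $E_{T+1}\otimes\mathcal G^\perp$ annihilates $\mathcal K_T$. So the error is at least $\varepsilon_T\|\Pi_{\mathcal G^\perp}e_1\|$.

The law of $\mathcal G$ is unitarily invariant, and $\dim\mathcal G\le Q\dim E=o(n)$. Hence $\mathbb E\|\Pi_{\mathcal G}e_1\|^2=o(1)$, and Markov's inequality finishes the proof. ∎

## B Proof for Section 4: The Optimal Rate

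Consider tuples $X=(X_j(\zeta))_{j=0}^m$ of $s\times s$ Laurent polynomials, where $X_j$ has degree at most $w_j$ and is Hermitian on the unit circle. In particular, $X_0$ is constant. Let $\mathcal N$ be the closed convex cone of those with $X(\zeta)\in\mathcal C_s$ for all $|\zeta|=1$. Its base $\{\operatorname{tr}X_0=1\}$ is compact.

Every nonzero $X\in\mathcal N$ has the form
$$X=V^*ZV,\qquad Z\text{ a curve},\quad V\text{ of full row rank}.\tag{B.1}$$
To see this, write $X_0=V^*V$ with $V$ of full row rank. At each point of the circle, $X(\zeta)=W^*AW$ with $A\in\mathcal D$ and $W^*W=V^*V$. So $W=UV$ for an isometry $U$. Thus $Z=(V^+)^*XV^+$ equals $U^*AU\in\mathcal D$ at that point. Conversely, $V^*ZV\in\mathcal N$ for every curve $Z$ and every $V$ with $s$ columns.

### B.1 Proof of Lemma 4.2

Let $\mathcal P$ be the convex cone generated by the functionals $X\mapsto\langle\Phi,X(\zeta)\rangle$, where $|\zeta|=1$ and $\Phi\succeq0$ on $\mathcal D$. By Lemma 2.4, $\mathcal N=\mathcal P^*$, so $\mathcal N^*=\overline{\mathcal P}$.

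By (B.1), the functional $2\operatorname{Re}\langle G,X(\rho)\rangle-\eta\operatorname{tr}X_0$ is positive on $\mathcal N\setminus\{0\}$. It therefore lies in the interior of $\overline{\mathcal P}$, and hence in $\mathcal P$. This gives a finite sum
$$\langle G,X(\rho)\rangle+\langle G^*,X(1/\rho)\rangle-\eta\operatorname{tr}X_0=\sum_a\langle\Phi_a,X(\zeta_a)\rangle .$$
Both sides are complex linear, so we may substitute monomials for $X$. Define
$$k_\tau=\rho^{-\tau}G+\rho^\tau G^*-\sum_a\zeta_a^{-\tau}\Phi_a .$$
We obtain that $k_0=\eta I$, and that $k_\tau$ omits $A_j$ for $1\le\tau\le w_j$. Now put
$$\begin{aligned}F(\zeta)&=(\rho-\zeta)(1-\rho\zeta)\sum_{\tau\ge0}k_{\tau+1}\zeta^\tau\\&=(1-\rho\zeta)G+\rho(\rho-\zeta)G^*-\sum_a\frac{(\rho-\zeta)(1-\rho\zeta)}{\zeta_a-\zeta}\Phi_a .\end{aligned}$$
The first line, an identity of power series at $0$, gives item 1. The second line gives rationality, boundedness of the coefficients, and item 2.

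The Taylor coefficients of each fraction have modulus at most $4$. On $\mathcal D$ we have $\Phi_a\succeq0$ and $\sum_a\Phi_a\preceq G+G^*$. So $\|\sum_ac_a\Phi_a\|\le8\|G\|$ whenever all $|c_a|\le4$, by Cauchy–Schwarz. This gives item 4.

Finally, substitute $G+G^*=\eta I+\sum_a\Phi_a$ to get
$$F(\zeta)=\frac\eta2(1+\rho^2-2\rho\zeta)I+\frac{1-\rho^2}2(G-G^*)+\sum_a\Big(\frac{|\zeta_a-\rho|^2}2\cdot\frac{\zeta_a+\zeta}{\zeta_a-\zeta}+i\rho\operatorname{Im}\zeta_a\Big)\Phi_a .$$
Since $\operatorname{Re}\frac{\zeta_a+\zeta}{\zeta_a-\zeta}>0$ in the disc, item 3 follows. ∎

### B.2 Proof of Theorem 4.1

*Lower bound.* Let $\varepsilon>\varepsilon_T$. `ExactLS` returns $p(A)b$, where the entries of $p$ are combinations of words of weight at most $T$. On $\mathcal D$ we have $\|I-pL\|\le\varepsilon$.

For any curve $Z$, the function $\zeta^{T+w_1}(I-pL)(Z(\zeta))$ is a polynomial of norm at most $\varepsilon$ on the circle. If $L(Z(\rho))$ has a null vector, the maximum principle gives $\rho^{T+w_1}\le\varepsilon$.

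*Upper bound.* Let $\gamma<\gamma^\star$ and $\rho=e^{-\gamma}$. Consider the compact convex set
$$\mathcal R=\Big\{\sum_jX_j(\rho)L^{(j)\top}:\ X\in\mathcal N,\ \operatorname{tr}X_0=1\Big\}.$$
By (B.1), its elements have the form $V^*[L(Z(\rho))x]$ with $[x]=V$. They are nonzero, because $V^*$ is injective and $L(Z(\rho))$ is invertible.

Let $\eta>0$ be the Frobenius distance from $0$ to $\mathcal R$. There is a matrix $P$ with $\|P\|_F=1$ and $\operatorname{Re}\operatorname{tr}(RP^\top)\ge\eta$ for all $R\in\mathcal R$. This says that $G=PL$ satisfies the hypothesis of Lemma 4.2.

Put $c=(1-\rho^2)Pb$ and run
$$F_0y_0=c,\qquad F_0y_t=-\sum_{\tau=1}^tF_\tau(A)y_{t-\tau}.\tag{B.2}$$
The matrix $F_0$ is constant and invertible. By item 1, $y_t$ is available at time $t$. The recurrence has fixed order because $F$ is rational.

The $y_t$ are the Taylor coefficients of $F(\zeta)^{-1}c$. By item 3, $\|y_t\|\le\|c\|/\alpha$. By item 2, $\sum_t\rho^ty_t=x^\star$. So the partial sum up to $T$ has relative error $O(\rho^T)$. Theorem 3.1(b) then gives $\varepsilon_T=O(\rho^T)$. ∎

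## C Proof for Section 4: Product Counts

### C.1 A Quantitative Margin

Scale $L$ so that $\sup_{\mathcal D}\|L\|=1$, and apply Section B.2 with $\rho=e^{-\gamma/2}$. We show that $1/\eta\le(e\Gamma)^{O(1)}$.

Let $Z$ be a curve of size at most $s$, so that $L(Z)$ has size $n\le s^2$. Rotating or inverting $\zeta$ maps curves to curves. Hence $L(Z(\zeta))$ is invertible on the annulus $|\log|\zeta||\le\gamma$. By the maximum principle its norm there is at most $e^{\gamma w_1}\le e$.

Consequently $h(z)=n-\log|\det L(Z(e^z))|$ is harmonic and nonnegative for $|z|\le\gamma$, and $h(0)\le n\log(e\Gamma)$. Harnack's inequality gives $h(-\gamma/2)\le3h(0)$. Therefore
$$\sigma_{\min}\big(L(Z(\rho))\big)\ge\sigma:=(e\Gamma)^{-3s^2}.$$

Take an element $V^*W$ of $\mathcal R$, where $W=[L(Z(\rho))x]$ and $[x]=V$. Let $\Pi$ project onto the left singular vectors of $V$ with singular value at least $\vartheta=\sigma/(12\sqrt s)$. Then $\|(I-\Pi)V\|_F\le\sigma/12$. Apply the bound above to the compression of $Z$ to the range of $\Pi$. This gives
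$$\|V^*W\|_F\ge\vartheta\|\Pi W\|_F\ge\vartheta\Big(\frac{11\sigma}{12}-\frac{e\sigma}{12}\Big)\ge\frac{\vartheta\sigma}2 .$$
So on $\mathcal D$ we have $\|F_\tau\|\le10$ and $\operatorname{Re}F\succeq\alpha I$, with $1/\alpha\le(e\Gamma/\gamma)^{O(1)}$.

### C.2 Proof of Theorem 4.3(a)

Let $\ell\ge1$ be a parameter. Put $\gamma_0=\gamma/2$, $r_0=1$ and $F^0=F$. For $j\ge1$ put
$$\gamma_j=\ell/w_j,\qquad r_j=e^{-\gamma_j},\qquad F^j(\zeta)=\sum_{\tau<w_j}F_\tau\zeta^\tau .$$
The $\gamma_j$ are nondecreasing, and $F^j$ omits $A_1,\dots,A_j$. For $j\ge1$ and $|\zeta|\le r_j$, summing the tail gives
$$\|F-F^j\|,\ \|F^{j-1}-F^j\|\le\theta:=20e^{-\ell}/\gamma .$$
We will have $\theta\le\alpha/2$, so that $\operatorname{Re}F^j\succeq\frac\alpha2I$ for $|\zeta|<r_j$.

Let $z_j=r_je^{-\gamma_j}$ and $D_j=F^j(z_j)$. Then $D_0=(1-\rho^2)PL$, the pencil $D_m$ is constant, and $\|D_j\|\le40/\gamma$.

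For $j<m$, put $u=z_j/r_j$ and $v=z_{j+1}/r_j\le u$, and expand
$$H^j(\xi)=F^j\Big(r_j\frac{\xi+v}{1+v\xi}\Big)=\sum_{i\ge0}H^j_i\xi^i,\qquad|\xi|<1 .$$
We have $\|H^j_0-D_{j+1}\|\le\theta$. Also $H^j(\xi_j)=D_j$ at $\xi_j=\frac{u-v}{1-uv}$, and
$$1-\xi_j\ge\frac{1-u}{1-uv}\ge\frac{1-e^{-\gamma_j}}{1-e^{-3\gamma_{j+1}}}\ge\frac{\gamma_j}{3\gamma_{j+1}} .$$
Put $n_j=\lceil3\ell\gamma_{j+1}/\gamma_j\rceil$, so that $\xi_j^{n_j}\le e^{-\ell}$.

---

**Algorithm 2** `MultiLS`

Return $S_0\big((1-\rho^2)Pb\big)$. Here $S_m=D_m^{-1}$, and for $j<m$ the procedure $S_j(c)$ is:

1. $y_0\leftarrow S_{j+1}(c)$.
2. For $i=1,\dots,n_j-1$, set $y_i\leftarrow-S_{j+1}\big(\sum_{h=1}^iH^j_h(A)y_{i-h}\big)$.
3. Return $\sum_{i<n_j}\xi_j^iy_i$.

---

*Accuracy.* Each $S_j$ is a linear operator. Let $e_j=\|S_j-D_j^{-1}\|$, so $e_m=0$. If $\|D_{j+1}\|e_{j+1}\le1/2$, then $S_{j+1}$ is invertible, and $\Delta=S_{j+1}^{-1}-H^j_0$ satisfies
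$$\|\Delta\|\le\theta+2\|D_{j+1}\|^2e_{j+1}.$$
The $y_i$ are exactly the Taylor coefficients of $(H^j(\xi)+\Delta)^{-1}c$. If $\|\Delta\|\le\alpha/4$, this inverse has norm at most $4/\alpha$ on the disc. Therefore
$$e_j\le\frac{8\|\Delta\|}{\alpha^2}+\frac4\alpha\cdot\frac{e^{-\ell}}{1-\xi_j}\le R\,\big(e_{j+1}+\ell e^{-\ell}\big),\qquad R=(e\Gamma/\gamma)^{O(1)} .$$
Take $\ell=C\log(\Gamma/(\gamma\varepsilon))$ with $C=C(m,s)$ large. Downward induction on $j$ verifies all the smallness conditions and gives $e_0\le\varepsilon$. Since $\|Pb\|\le\|x^\star\|$, the relative error is at most $\varepsilon$.

*Cost.* In total, level $i$ creates $n_0\cdots n_i\le(4\ell)^{i+1}\gamma_{i+1}/\gamma_0$ vectors. Each needs $s$ products with $A_j$ if $j>i$, and none otherwise. Summing over $i<j$ gives $O(\ell^{j+1}/(\gamma w_j))$ products with $A_j$. ∎

### C.3 Proof of Theorem 4.3(b)

**Lemma C.1** (chain of preconditioners). *Let $\rho=e^{-\gamma}$ with $\gamma w_1\le1$. Let $L$ be a Hermitian pencil with $L(Z(\rho))\succ0$ for every even curve $Z$. Then there are Hermitian pencils $N_0=mL,N_1,\dots,N_m$, where $N_j$ omits $A_1,\dots,A_j$, and numbers $\kappa_j\ge1$, such that on $\mathcal D$*
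$$0\prec N_j\preceq N_{j-1}\preceq\kappa_jN_j,\qquad\sqrt{\kappa_1\cdots\kappa_j}=O_m\big(1/(\gamma w_j)\big).\tag{C.1}$$

*Proof.* Let $\bar w_j$ be $w_j$ rounded down to a power of two. Put $c_0=1$ and $\phi_0=0$, and for $j\ge1$ put
$$c_j=\coth^2(\gamma\bar w_j/2),\qquad\phi_j(\zeta)=\frac{2-\zeta^{\bar w_j}-\zeta^{-\bar w_j}}{4\sinh^2(\gamma\bar w_j/2)} .$$
Then $\phi_j(\rho)=-1$ for $j\ge1$. On the circle, $\phi_{j-1}\le\phi_j\le c_j-1$. The first inequality follows from $|\sin nx|\le n|\sin x|$ and $\sinh ny\ge n\sinh y$.

We claim that there are Hermitian pencils $M_0=L,M_1,\dots,M_m$, where $M_j$ omits $A_1,\dots,A_j$, such that $M_{j-1}\preceq M_j\preceq c_jL$ on $\mathcal D$.

Suppose not. Separate the affine space of tuples $(M_j-M_{j-1},\,c_jL-M_j)_j$ from the open cone of tuples that are positive definite on $\mathcal D$. This gives $X^j,Y^j\in\mathcal C_s$, not all zero, such that for all choices of the $M_j$,
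$$\sum_j\langle M_j,U^j\rangle+\Big\langle L,\sum_jc_jY^j-X^1\Big\rangle\le0 .$$
Here $U^j=X^j-X^{j+1}-Y^j$ and $X^{m+1}=0$. So $U^j$ vanishes outside the components $1,\dots,j$, and the second term is nonpositive. Define
$$X(\zeta)=\sum_j(c_j-1)Y^j+\sum_j\phi_jU^j=\sum_j(c_j-1-\phi_j)Y^j+\sum_j(\phi_j-\phi_{j-1})X^j .$$
The first form shows that component $i$ has degree at most $w_i$. The second shows that $X\in\mathcal N$.

If $X_0=0$, then all $Y^j=0$, and $U^j_0=0$ forces all $X^j=0$. Hence $X\ne0$. But $X$ is even, and $\langle L,X(\rho)\rangle=\langle L,\sum_jc_jY^j-X^1\rangle\le0$. By (B.1) this contradicts the hypothesis, so the claim holds.

For $j\ge1$, take $N_j=\sum_{i\ge j}M_i/c_i$ and $\kappa_j=2mc_j/c_{j-1}$. Then $N_1\preceq mL$ and $M_{j-1}\preceq M_j\preceq c_jN_j$, which give the matrix inequalities in (C.1). The product bound follows from $\sqrt{c_j}\le5/(\gamma w_j)$. ∎

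In Theorem 4.3(b) the hypothesis of the lemma holds by continuity. Indeed, for an even curve, $L(Z(r))$ is Hermitian and invertible for $r\in[\rho,1]$, and it is positive definite at $r=1$.

Let $p_j$ be a real polynomial of degree $O(\sqrt{\kappa_j})$ with $|xp_j(x)-1|\le1/2$ on $[1/4,4\kappa_j]$, as given by Chebyshev iteration. Define Hermitian operators
$$S_m=N_m^{-1},\qquad S_{j-1}=p_j(S_jN_{j-1})S_j .\tag{C.2}$$
By downward induction, $S_jN_j$ has its spectrum in $[1/2,3/2]$.

The pencil $N_{i-1}$ involves $A_j$ only if $i\le j$. So one application of $S_0$ uses $O(\sqrt{\kappa_1\cdots\kappa_j})$ products with $A_j$. Each step of iterative refinement with $S_0$ halves the error in the $L$-norm. Hence $O(\log(\Gamma/\varepsilon))$ steps suffice. ∎

## D Proof for Section 5: Gap-Free GenEV

We have $\gamma^{\rm ev}>0$ by compactness. It is also finite: for $z^1\in\Omega_1$ and small $\theta>0$, the curve $z^\circ+\theta(2+\zeta+\zeta^{-1})(z^1-z^\circ)$ lies in $\Omega_0$ and reaches $z^1$.

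Let $e^{-\gamma^{\rm ev}}<\rho<1$. The points $\operatorname{Re}z(\rho)$, over scalar curves $z$ in $\Omega_0$, form a compact convex set. Each is the value at $\rho$ of the even part of $z$, so this set misses $\Omega_1$. Separate the two sets by a real affine function $L$. Applying this to the scalar curves $v^*Zv$ gives some $\eta>0$ with
$$L<0\text{ on }\Omega_1,\qquad\operatorname{Re}L(Z(\rho))\succeq\eta I\ \text{ for all curves }Z\text{ in }\mathcal D(\Omega_0).\tag{D.1}$$
In particular, $L(A)$ has a negative eigenvalue for every valid input $A$.

### D.1 Proof of Theorem 5.1(a)

Choose $\rho$ with $e^{-\gamma^{\rm ev}}<\rho<e^{-\gamma}$. Apply Lemma 4.2 to $G=L$ and the class $\mathcal D(\Omega_0)$. Replace $F(\zeta)$ by $(F(\zeta)+F(\bar\zeta)^*)/2$. This preserves items 1–4 and makes $F$ Hermitian at real points.

On the input $A$, $F(0)$ is a positive constant, while $F(\rho)$ has a negative eigenvalue. So $F(r)u=0$ for some $r\in(0,\rho)$ and some unit vector $u$.

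Run (B.2) with a Gaussian vector $c=g$ up to $T=\lfloor\frac{\log d}{2\gamma}\rfloor-w_1$, and wait for all products. Return the vector with the largest Rayleigh quotient in $Y=\operatorname{span}(y_0,\dots,y_T)$.

Suppose this fails. Then the compression of $A$ to $Y$ lies in $\mathcal D(\Omega_0)$. Projecting (B.2) onto $Y$ shows that the $y_t$ also solve it for the compression. Hence $\|y_t\|\le\|g\|/\alpha$. For the original input,
$$F(r)\sum_{t\le T}r^ty_t=g+\sum_{t\le T}\ \sum_{\tau>T-t}r^{t+\tau}F_\tau y_t .$$
The $F_\tau$ are uniformly bounded on $\mathcal D(\Omega)$. Multiplying by $u^*$ gives
$$|u^*g|\le O(T\rho^T)\|g\|=o(d^{-1/2})\|g\| .$$
This event has probability $o(1)$. ∎

### D.2 Proof of Theorem 5.1(b)

Let $T=\lfloor\frac{\log d}{2\gamma}\rfloor$. Choose a curve $z$ in $\Omega_0$ and $\rho,\rho'<1$ with $z(\rho)\in\Omega_1$ and $\rho\rho'>e^{-\gamma}$. Put
$$\hat z(\zeta,\xi)=z^\circ+\frac{2+\xi+\xi^{-1}}{2+\rho'+1/\rho'}\,\big(z(\zeta)-z^\circ\big).$$
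Then $\hat z(\rho,\rho')=z(\rho)$. On the torus, $\hat z$ lies in $\Omega$ and satisfies $\mathsf A-\mu\mathsf B\le-c$ for a constant $c>0$.

Let $\mathcal Z$ be the list of values of $\hat z$ at pairs of $(2T+1)$-st roots of unity. If a polynomial $p$ has weight at most $T$, then $p\circ\hat z$ has Laurent degree at most $T$ in each variable. Parseval's identity and Cauchy–Schwarz give
$$|p(z(\rho))|^2\le(\rho\rho')^{-2T}\sum_{\omega\in\mathcal Z}|p(\omega)|^2.\tag{D.2}$$

Take a diagonal input whose first joint eigenvalue is $z(\rho)$. Divide the other coordinates among the points of $\mathcal Z$, with at least $n=\lfloor(d-1)/(2T+1)^2\rfloor$ coordinates each. Rotate this input by a Haar unitary.

By Lemma A.1, the unrotated output is $v=\sum_{i\le Q}p_i(A)g_i$, where $Q=d^{o(1)}$ and each $p_i$ has weight at most $T$. The matrix $(g_1,\dots,g_Q)$ has the following two properties with probability $1-o(1)$:

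- Its first row has squared norm at most $Q\log d$.
- For each $\omega$, the rows assigned to $\omega$ form a matrix with $\sigma_{\min}^2\ge n/2$. This is the standard bound for tall Gaussian matrices.

Combining these with (D.2) gives
$$|v_1|^2\le\frac{2Q\log d}{n}(\rho\rho')^{-2T}\|v\|^2=o(1)\|v\|^2 .$$
Hence $v^*(\mathsf A-\mu\mathsf B)v\le0$ for large $d$. ∎

### D.3 Proof of Theorem 5.1(c) and (d)

Take $L$ from (D.1) with $\rho=e^{-\gamma}$, and apply Lemma C.1 to $\mathcal D(\Omega_0)$. The chain (C.1) holds on $\Omega_0$. So any vector that violates it has Rayleigh quotient above $\mu$. Define $S_j$ by (C.2) on the actual input.

---

**Algorithm 3** `ChainEV`

For $j=m,\dots,1$:

1. Draw a Gaussian vector $g$. Form $Y=\operatorname{span}\{(S_jN_{j-1})^iS_jg:\ 0\le i\le n\}$, with $n=\Theta_m\big(\sqrt{\kappa_j}\log\frac{2d}{\gamma\delta}\big)$.
2. If some $v\in Y$ has $\dfrac{v^*N_{j-1}v}{v^*S_j^{-1}v}\notin[1/2,2\kappa_j]$, return it.

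---

The vectors $S_j^{-1}v$ are known from the construction of $Y$.

We maintain the following invariant at stage $j$: $N_j\succ0$, the spectrum of $S_jN_j$ lies in $[1/2,3/2]$, and $S_j$ has condition number $O_m(\gamma^{-2})$. It holds for $j=m$. Under the invariant, any returned vector violates (C.1) and so is a valid answer.

Suppose stage $j$ returns nothing. Put $H=S_j^{1/2}N_{j-1}S_j^{1/2}$ and $h=S_j^{1/2}g$. The compression $H'$ of $H$ to $\operatorname{span}\{H^ih:i\le n\}$ has its spectrum in $[1/2,2\kappa_j]$. Let $C_n$ be the Chebyshev polynomial of degree $n$ for this interval. Then
$$\|C_n(H)h\|=\|C_n(H')h\|\le\|h\| .$$
If $H$ had a unit eigenvector $u$ with eigenvalue outside $[1/4,4\kappa_j]$, this would force $|u^*h|\le e^{-\Omega(n/\sqrt{\kappa_j})}\|h\|$. By the bound on the condition number of $S_j$, that event has probability at most $\delta/m$.

Outside this event, the spectrum of $H$ lies in $[1/4,4\kappa_j]$. Then (C.2) extends the invariant to $j-1$, with the condition number growing by a factor $O(\kappa_j)$.

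The invariant cannot hold at $j=0$, because $N_0=mL$ has a negative eigenvalue. So `ChainEV` returns a valid vector with probability at least $1-\delta$. The product counts follow from (C.1) as in Section C.3. This proves (c).

For (d), let $M=\mathsf A-\mu\mathsf B$. After finding $v_1,\dots,v_i$ with $i<k$, compress the input to the orthogonal complement of $Mv_1,\dots,Mv_i$. The compression lies in $\mathcal D(\Omega)$, and its top generalized eigenvalue is at least $\lambda$ by Courant–Fischer. A product with it costs one original product, so we can run the algorithm again.

The resulting vectors satisfy $v_i^*Mv_i>0$ and $v_i^*Mv_{i'}=0$ for $i\ne i'$. So they are independent, and $M\succ0$ on their span. ∎

## E Proof for Section 5: The Exact Law of Double Acceleration

Write $\chi=\chi(\kappa)$, $\chi_0=\chi(\kappa_0)$ and $J(x)=(x+1/x)/2$. Then $J(\chi(x))=\frac{x+1}{x-1}$. Put
$$\psi(\rho)=\frac{\rho^{w_B}-\chi}{1-\chi\rho^{w_B}},\qquad h(\rho)=\rho^{w_A-w_B}\psi(\rho).$$
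Both functions increase from $0$ to $1$ on $[\chi^{1/w_B},1]$.

Since $s=1$, scalar curves suffice. If $L=\lambda B-A$ vanishes at $\rho$ on a curve, it also vanishes there on the even part of the curve. So we may take $A(\zeta)$ and $B(\zeta)$ to be even, with real coefficients.

Put $f=(2A+(1-\mu)B)/(1+\mu)$, which has degree at most $w_A$. The promise $-B\le A\le\mu B$ becomes $|f|\le B$ on the circle, and
$$L=\tfrac{1+\mu}2\big(J(\chi_0)B-f\big).$$

By the Fejér–Riesz theorem, $B(\zeta)=\beta(\zeta)\beta(1/\zeta)$, where $\beta$ is a real polynomial of degree at most $w_B$ with no zero in the closed disc. For $n\ge w_B$ define
$$\Theta_n(\zeta)=\frac{\zeta^n\beta(1/\zeta)}{\beta(\zeta)},\qquad E_n=B\cdot J(\Theta_n)=\frac{\zeta^n\beta(1/\zeta)^2+\zeta^{-n}\beta(\zeta)^2}2 .$$
Here $\Theta_n$ is a Blaschke product of degree $n$ with $\Theta_n(1)=1$. The Laurent polynomial $E_n$ has degree $n$, and $|E_n|\le B$ on the circle.

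We use a classical inequality of Bernstein type. If $g$ is even, real, of degree at most $n$, and $|g|\le B$ on the circle, then
$$|g(\rho)|\le|E_n(\rho)|\qquad(0<\rho<1).\tag{E.1}$$
Indeed, for real $|\theta|<1$, the function $E_n-\theta g$ alternates in sign at the $2n$ points where $\Theta_n=\pm1$. So all its zeros lie on the circle, and $E_n(\rho)\ne\theta g(\rho)$.

The case $B=1$ has the following consequence. An even Laurent polynomial of degree at most $n$ that is positive on the circle, with $\max/\min\le x$, can vanish at $\rho$ only if $\rho^n\le\chi(x)$.

**Claim E.1.** *If $\psi(\rho)>0$, then $\Theta_{w_B}(\rho)\ge\psi(\rho)$.*

*Proof.* Suppose not. By continuity there is $r\in[\rho,1)$ with $0<\chi':=\Theta_{w_B}(r)<\psi(\rho)\le\psi(r)$. Write $\chi'=\chi(\kappa')$.

The Laurent polynomial $J(\chi')B-E_{w_B}$ vanishes at $r$. On the circle it is positive, with $\max/\min\le\kappa\kappa'$. Hence
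$$r^{w_B}\le\chi(\kappa\kappa')=\frac{\chi+\chi'}{1+\chi\chi'} .$$
This is equivalent to $\chi'\ge\psi(r)$, a contradiction. ∎

*Proof of Theorem 5.2(a).* Suppose $h(\rho)>\chi_0$. By Claim E.1, $\chi_0<\Theta_{w_A}(\rho)<1$ and $B(\rho)>0$. By (E.1),
$$f(\rho)\le B(\rho)J(\Theta_{w_A}(\rho))<B(\rho)J(\chi_0).$$
So $L>0$ at $\rho$ on every even curve.

Conversely, take $\beta=(1-\chi\zeta^{w_B})/(1+\chi)$ and $f=E_{w_A}$. Then $B\in[1/\kappa,1]$ on the circle, so this is a valid curve. Here $\Theta_{w_A}=h$, and $L$ vanishes where $h(\rho)=\chi_0$. ∎

*Proof of Theorem 5.2(b).* We have $h'(1)=w_A+(\sqrt\kappa-1)w_B$ and $\log(1/\chi_0)\sim2/\sqrt{\kappa_0}$. So part (a) gives
$$1/\gamma^\star(\kappa)\sim\tfrac12\sqrt{\kappa_0}\,\big(w_A+(\sqrt\kappa-1)w_B\big).$$
Since $L\le0$ on $\Omega_1$, the proof of (a) shows that $\gamma^{\rm ev}\ge\gamma^\star(\kappa)$.

For the other direction, fix $1<\kappa'<\kappa$ and take the extremal curve for $\kappa'$. At $\rho=e^{-\gamma^\star(\kappa')}$ it satisfies $A=\lambda B$. As $\mu\uparrow\lambda$, we have $B(\rho)\to1/\kappa'\in(1/\kappa,1)$, so this point eventually lies in $\Omega_1$. Hence $\gamma^{\rm ev}\le\gamma^\star(\kappa')$ for $\mu$ close to $\lambda$. Letting $\kappa'\uparrow\kappa$ completes the proof. ∎

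## References

[1] Z. Allen-Zhu and Y. Li. Doubly accelerated methods for faster CCA and generalized eigendecomposition. arXiv:1607.06017, 2016.

[2] O. Axelsson and P. Vassilevski. Algebraic multilevel preconditioning methods I. *Numer. Math.*, 1989.

[3] H. Barnum, M. Saks, and M. Szegedy. Quantum query complexity and semi-definite programming. *CCC*, 2003.

[4] N. Bousselmi, J. Hendrickx, and F. Glineur. Interpolation conditions for linear operators and applications to performance estimation problems. *SIAM J. Optim.*, 2024.

[5] D. Burns, N. Levenberg, and S. Ma'u. Pluripotential theory for convex bodies in $\mathbb R^N$. *Math. Z.*, 2005.

[6] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *J. ACM*, 2024.

[7] J. Demmel. On condition numbers and the distance to the nearest ill-posed problem. *Numer. Math.*, 1987.

[8] M. Dereziński, E. Epperly, and R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

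[9] Y. Drori and A. Taylor. Efficient first-order methods for convex minimization: a constructive approach. *Math. Program.*, 2020.

[10] Y. Drori and A. Taylor. On the oracle complexity of smooth strongly convex minimization. arXiv:2101.09740, 2021.

[11] Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.*, 2014.

[12] R. Ge, C. Jin, S. Kakade, P. Netrapalli, and A. Sidford. Efficient algorithms for large-scale generalized eigenvector computation and canonical correlation analysis. arXiv:1604.03930, 2016.

[13] J. W. Helton, I. Klep, and S. McCullough. The matricial relaxation of a linear matrix inequality. arXiv:1003.0908, 2010.

[14] J. W. Helton, I. Klep, S. McCullough, and J. Volčič. Noncommutative polynomials describing convex sets. *Found. Comput. Math.*, 2021.

[15] D. Kovalev and E. Borodich. On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms. arXiv:2411.14601, 2024.

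[16] J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.*, 1992.

[17] G. Lan. Gradient sliding for composite optimization. *Math. Program.*, 2016.

[18] A. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity*, 1992.

[19] C. Scherer and C. Ebenbauer. Convex synthesis of accelerated gradient algorithms. *SIAM J. Control Optim.*, 2021.

[20] M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

[21] D. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.*, 2014.

[22] A. Taylor and Y. Drori. An optimal gradient method for smooth strongly convex minimization. arXiv:2101.09741, 2021.
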